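# ϵ-Super Saddle Points and Duality in Real Linear Spaces: An Independence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which ordering cones of a real linear space the Lagrange multiplier, saddle point, and strong duality theorems hold for ϵ-super efficiency. The cone is pointed, convex, and vectorially closed. The theorems are required for all nearly subconvexlike set-valued problems satisfying Slater's condition, with arbitrary constraint spaces. Firstly, we give a sufficient condition, which every finite-dimensional cone satisfies. Secondly, we show that all three theorems fail for an infinite-dimensional cone that has nonempty relative algebraic interior, countable dimension, or dimension at least the dominating number $\mathfrak d$. Under the continuum hypothesis, they therefore hold only for finite-dimensional cones. Finally, we construct a model of set theory containing a cone of dimension $\aleph_1$ for which all three hold. Hence, if ZFC is consistent, it does not decide whether these theorems hold for some infinite-dimensional cone.

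## 1. Introduction

Super efficiency was introduced by Borwein and Zhuang [1], who also proved multiplier and saddle point theorems for it in normed spaces [2]. Zheng [3] carried the notion to locally convex spaces. There, Xia and Qiu [4] derived multiplier and duality theorems for nearly subconvexlike set-valued maps. García-Castaño and Melguizo Padial [5] obtained a version in which the multiplier is a convex process. The usual hypothesis in this theory is that the ordering cone has a bounded base.

A parallel theory works in linear spaces with no given topology. Adán and Novo [6] treated saddle points and duality in that setting. Zhou [7] established saddle point and duality theorems for ϵ-Henig proper efficiency, and closed by asking whether they remain true for ϵ-super efficiency. Zhou and Yang [8] studied the scalarization of ϵ-super efficient solutions in linear spaces. However, the bounded base method says little about Zhou's question, because a base that is bounded for every seminorm is finite-dimensional.

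We answer the question for pointed, vectorially closed convex cones $C$, allowing arbitrary constraint spaces as in [7]. Under the standing assumption $\operatorname{cor}(C)\neq\emptyset$ of [7], the multiplier, saddle point, and strong duality theorems hold exactly when the objective space is finite-dimensional (Corollary 20). Our main result concerns the question without that assumption, with near subconvexlikeness as the convexity hypothesis: *the existence of an infinite-dimensional cone for which these theorems hold is independent of ZFC* (Theorem 28). There is no such cone under the continuum hypothesis, and there is one in a forcing extension.

The forcing uses known techniques. Linear functionals are added by finite approximations, as homomorphisms are in Shelah's work on the Whitehead problem [9]. Adding a generic structure and then iterating while keeping it rigid follows the pattern of Avraham and Shelah [10]. Amalgamation of finite-dimensional pieces was used to build generic Banach spaces and simplexes by Lopez-Abad and Todorcevic [11].

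Section 2 fixes notation and proves two lemmas. Section 3 characterizes ϵ-super saddle points and gives a condition on the cone that ensures their existence. Section 4 treats duality and its failure. Section 5 contains the forcing construction and the independence theorem.

## 2. Preliminaries

Let $Y$ be a real linear space with algebraic dual $Y^*$, and let $\mathbb N=\{0,1,\dots\}$. For a nonempty set $M\subseteq Y$, put
$$\operatorname{cone}(M)=\{\lambda y\mid \lambda\ge0,\ y\in M\},\qquad M^+=\{\varphi\in Y^*\mid \varphi\ge0\text{ on }M\}.$$

**Definition 1** (see [6, 7]). The algebraic interior $\operatorname{cor}(M)$ consists of the points $y$ such that, for each $h\in Y$, we have $y+\lambda h\in M$ for all small $\lambda\ge0$. The relative algebraic interior $\operatorname{icr}(M)$ is the algebraic interior computed in the affine hull of $M$. The vector closure $\operatorname{vcl}(M)$ consists of the points $y$ such that, for some $h$, we have $y+\lambda h\in M$ for arbitrarily small $\lambda>0$. The set $M$ is v-closed if $\operatorname{vcl}(M)=M$.

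Throughout, $C\neq\{0\}$ is a pointed v-closed convex cone in $Y$, and $\dim C$ is the Hamel dimension of $C-C$.

We write $\operatorname{cl}$ for closure in the topology generated by all seminorms. In this topology every linear functional is continuous, and the interior of a convex set is its algebraic interior. A set on which every seminorm is bounded spans a finite-dimensional space, since a linear functional can take arbitrary values on an independent sequence.

**Definition 2** (cf. [1, 3, 8]). Let $\epsilon\in C$ and $\bar y\in M\subseteq Y$. We write $\bar y\in\epsilon\text{-}SE_{\min}(M)$ if, for every balanced, absorbent, convex set $V$, there is a balanced, absorbent, convex set $U$ with
$$\operatorname{cone}(M-\bar y+\epsilon)\cap(U-C)\subseteq V.$$
We write $\bar y\in\epsilon\text{-}SE_{\max}(M)$ if $-\bar y\in\epsilon\text{-}SE_{\min}(-M)$.

**Definition 3.** A nonempty set $M\subseteq Y$ is *transversal* if, for every seminorm $p$, there is a seminorm $q$ such that
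$$p(c)\le q(y+c),\qquad \forall y\in M,\ \forall c\in C.\tag{1}$$
The cone $C$ is *normal* if $C$ itself is transversal.

By the triangle inequality, replacing $p(c)$ by $p(y)$ in (1) gives the same notion. Passing to the gauges of $V$ and $U$ shows that a point $\bar y\in M$ belongs to $\epsilon\text{-}SE_{\min}(M)$ exactly when $M-\bar y+\epsilon$ is transversal.

**Lemma 4.** *Let $M$ be transversal.*

1. *The set $\operatorname{cl}\operatorname{cone}(M)$ is transversal, and $M\cap(-C)\subseteq\{0\}$.*
2. *If $C$ is normal, then $M+C$ is transversal.*
3. *If $M$ contains a translate of a cone $P$, then $P$ is transversal.*
4. *Suppose that $M$ is a convex cone, that $p,q$ satisfy (1), and that $f\in Y^*$ satisfies $|f|\le p$. Then there is $\varphi\in M^+$ with $|\varphi|\le q$ and $\varphi\ge f$ on $C$.*

*Proof.* Part 1 follows from homogeneity and continuity, and from taking $y=-c$ in (1). For part 2, choose $q$ by normality and then $q'$ by transversality, so that $p(c)\le q(c'+c)\le q'(y+c'+c)$. For part 3, if $u+P\subseteq M$, then each $y\in P$ is the limit of $(u+ky)/k$.

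For part 4, the functional
$$\pi(y)=\inf\{q(y+m+c)-f(c)\mid m\in M,\ c\in C\}$$
is sublinear and satisfies $-q\le\pi\le q$. Any linear $\varphi\le\pi$ has $\varphi(-m)\le0$ and $\varphi(-c)\le-f(c)$. ∎

By part 1, inserting a closure or a vector closure in Definition 2 changes nothing. Part 4 applies to every $f\in Y^*$, with $p=|f|$.

**Lemma 5.** *Let $C$ be normal.*

1. *For each $u\in C$, the set $C\cap(u-\operatorname{cl}C)$ spans a finite-dimensional space.*
2. *If $D$ is a convex cone in a linear space $Z$ with $\operatorname{cor}(D)\ne\emptyset$, then every linear $T:Z\to Y$ with $T(D)\subseteq C$ has finite rank.*
3. *If $\operatorname{icr}(C)\neq\emptyset$, then $\dim C<\infty$.*

*Proof.* Since $\operatorname{cl}C$ is transversal, (1) gives $p(c)\le q(u)$ on the set in part 1. For part 2, fix $d\in\operatorname{cor}(D)$. Each $z\in Z$ admits $t>0$ with $d\pm tz\in D$, and then $Td+tTz\in C\cap(2Td-C)$. Part 3 is part 2 for the inclusion of $C-C$ in $Y$. ∎

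The dominating number $\mathfrak d$ is the least size of a family of functions $\mathbb N\to\mathbb N$ such that every function $\mathbb N\to\mathbb N$ lies pointwise below a member of the family. One has $\aleph_1\le\mathfrak d\le2^{\aleph_0}$; see [12].

## 3. ϵ-Super Saddle Points

Let $Z$ be a real linear space, and let $D\subseteq Z$ be a nontrivial pointed v-closed convex cone with $\operatorname{cor}(D)\neq\emptyset$. Such a cone is closed. Let $F:A\rightrightarrows Y$ and $G:A\rightrightarrows Z$ have nonempty values on a nonempty set $A$. The problem under study is
$$\text{(VP)}\qquad \min F(x)\quad\text{subject to}\quad x\in S:=\{x\in A\mid G(x)\cap(-D)\neq\emptyset\}.$$
Let $L^+(Z,Y)$ be the set of linear maps $T$ with $T(D)\subseteq C$. For such $T$ and for $\epsilon\in C$, put
$$L(x,T)=F(x)+T(G(x)),\qquad L(A,T)=\bigcup_{x\in A}L(x,T),\qquad \Phi(T)=\epsilon\text{-}SE_{\min}(L(A,T)).$$

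**Definition 6.** A pair $(\bar x,\bar y)$ with $\bar x\in S$ and $\bar y\in F(\bar x)$ is an *ϵ-super efficient element* of (VP) if $\bar y\in\epsilon\text{-}SE_{\min}(F(S))$. A pair $(\bar x,\bar T)\in A\times L^+(Z,Y)$ is an *ϵ-super saddle point* if
$$L(\bar x,\bar T)\cap\Phi(\bar T)\cap\epsilon\text{-}SE_{\max}\Big(\bigcup_{T\in L^+(Z,Y)}L(\bar x,T)\Big)\neq\emptyset.$$

For normal cones, Proposition 11 and Theorem 13 of [7] have direct analogues.

**Proposition 7.** *Let $C$ be normal. A pair $(\bar x,\bar T)$ is an ϵ-super saddle point if and only if there are $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)$ such that, with $u=\bar y+\bar T\bar z$,*

1. *$u\in\Phi(\bar T)$;*
2. *$G(\bar x)\subseteq-D$;*
3. *$u+\epsilon-F(\bar x)$ is transversal.*

*In that case $(\bar x,\bar y)$ is an $(\epsilon-\bar T\bar z)$-super efficient element of (VP).*

*Proof. Necessity.* Let $u=\bar y+\bar T\bar z$ lie in the intersection in Definition 6. Condition 1 holds, and $M=u+\epsilon-\bigcup_TL(\bar x,T)$ is transversal. Taking $T=0$ gives condition 3. If $z\in G(\bar x)\setminus(-D)$, choose $\zeta\in D^+$ with $\zeta(z)=1$. The operators $\zeta(\cdot)c$, $c\in C$, show that $M$ contains a translate of $-C$. This contradicts Lemma 4.

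*Sufficiency.* By condition 2, $M\subseteq u+\epsilon-F(\bar x)+C$, which is transversal by Lemma 4(2).

The last assertion follows from $F(S)-\bar y+\epsilon-\bar T\bar z\subseteq L(A,\bar T)-u+\epsilon+C$. ∎

The difficulty lies in the existence of saddle points.

**Definition 8.** Let $(\bar x,\bar y)$ be an ϵ-super efficient element, and put $H(x)=(F(x)-\bar y+\epsilon)\times G(x)$. The element is *regular* if

1. $0\in G(\bar x)$;
2. $K:=\operatorname{cl}\big(\operatorname{cone}(H(A))+C\times D\big)$ is convex;
3. $G(A)\cap(-\operatorname{cor}(D))\neq\emptyset$.

*Remark 9.* These are the hypotheses of [7], in a form that remains meaningful when $\operatorname{cor}(C)=\emptyset$. Condition 2 is near subconvexlikeness [13]. When $\operatorname{cor}(C)\ne\emptyset$, it follows from the convexity of $\operatorname{cone}(H(A))+\operatorname{cor}(C\times D)$ assumed in [7], because that set has closure $K$. Condition 3 is Slater's condition. Since $\operatorname{cor}(D)\ne\emptyset$, it is equivalent to $\operatorname{vcl}(\operatorname{cone}(G(A)+D))=Z$.

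The analogues of Lemma 15 and Theorem 16 of [7] are the following statements about $(Y,C)$. Each is quantified over all $A,Z,D,F,G$, all $\epsilon\in C$, and all regular ϵ-super efficient elements $(\bar x,\bar y)$.

- **(M)** There is $\bar T\in L^+(Z,Y)$ with $\bar y\in\Phi(\bar T)$.
- **(SP)** If also $\bar y\in\epsilon\text{-}SE_{\max}(\bigcup_TL(\bar x,T))$, then $(\bar x,\bar T)$ is an ϵ-super saddle point for some $\bar T\in L^+(Z,Y)$.

Since $0\in G(\bar x)$ gives $\bar y\in L(\bar x,\bar T)$, statement (M) implies (SP).

**Definition 10.** The cone $C$ is *tame* if it is normal and has the following property. For every transversal convex cone $P\supseteq C$ and every finite-dimensional subspace $E\subseteq Y$, there is $\varphi\in P^+$, strictly positive on $C\setminus\{0\}$, such that
$$\{y\in P+E\mid\varphi(y)\ge0\}\tag{2}$$
is transversal.

**Theorem 11.** *If $C$ is tame, then (M) and (SP) hold, with $\bar T$ of rank at most one.*

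*Proof.* Let $(\bar x,\bar y)$ be regular. Choose $(y_0,-d)\in H(A)$ with $d\in\operatorname{cor}(D)$. The set $P=\{y\mid(y,0)\in K\}$ is a convex cone containing $C$. We claim that
$$P\subseteq\operatorname{cl}\big(\operatorname{cone}(F(S)-\bar y+\epsilon)+C\big).\tag{3}$$
Let $y\in P$ and $t>0$. The point $(y+ty_0,-td)\in K$ is the limit of a net of points $\lambda(y',z')+(c,d')$ with $\lambda\ge0$, $(y',z')\in H(x)$, and $(c,d')\in C\times D$. Eventually $\lambda z'+d'\in-\operatorname{cor}(D)$. This forces $\lambda>0$ and $z'\in-D$, so $x\in S$. Thus $y+ty_0$ lies in the right side of (3), and letting $t\to0$ proves the claim. By Lemma 4, $P$ is transversal.

Fix $e\in C\setminus\{0\}$, put $E=\operatorname{span}\{y_0,e\}$, and take $\varphi$ from Definition 10, scaled so that $\varphi(e)=1$.

Given $z\in Z$, choose $t>0$ with $td\pm z\in D$. Then $(ty_0,\pm z)\in K$, and hence
$$(y,z)\in K\ \Longrightarrow\ y+ty_0\in P.\tag{4}$$
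It follows that $v(z)=\inf\{\varphi(y)\mid(y,z)\in K\}$ is finite and sublinear. Choose a linear $\zeta$ with $-\zeta\le v$. Since $v\le0$ on $D$, we have $\zeta\in D^+$.

Put $\bar Tz=\zeta(z)e$. For $(y,z)\in K$, (4) gives $y+\bar Tz\in P+E$, and
$$\varphi(y+\bar Tz)=\varphi(y)+\zeta(z)\ge0.$$
Thus $L(A,\bar T)-\bar y+\epsilon$ is contained in the transversal set (2). Since $\bar y\in L(\bar x,\bar T)$, we obtain $\bar y\in\Phi(\bar T)$. ∎

The next corollary is the classical bounded base argument of [2].

**Corollary 12.** *If $\dim C<\infty$, then $C$ is tame.*

*Proof.* The cone is closed and pointed in a finite-dimensional space. Hence there is $f\in Y^*$ such that every seminorm is at most a positive multiple of $f$ on $C$. In particular, $C$ is normal. Given $P$, Lemma 4(4) yields $\varphi\in P^+$ with $\varphi\ge f$ on $C$. The whole half-space $\{\varphi\ge0\}$ is then transversal. ∎

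## 4. ϵ-Duality and Its Failure

Following [7], the dual problem (VD) is to maximize over the set $\bigcup_{T\in L^+(Z,Y)}\Phi(T)$.

**Definition 13.** A point $\bar y\in\bigcup_T\Phi(T)$ is an *ϵ-efficient point* of (VD) if $u-\bar y-\epsilon\notin C\setminus\{0\}$ for all $u\in\bigcup_T\Phi(T)$.

The analogue of the strong duality theorem of [7], quantified as before, is the following.

- **(SD)** The point $\bar y$ is an ϵ-efficient point of (VD).

**Theorem 14** (ϵ-weak duality). *If $y\in F(S)$ and $u\in\Phi(T)$, then $u-y-\epsilon\notin C\setminus\{0\}$. Consequently, (M) implies (SD).*

*Proof.* Let $y\in F(x)$ and $z\in G(x)\cap(-D)$. If $c=u-y-\epsilon\in C$, then $-(c-Tz)$ belongs both to $-C$ and to the transversal set $L(A,T)-u+\epsilon$. So $c=Tz\in-C$, and $c=0$. ∎

We now construct problems whose duals have no feasible point.

**Definition 15.** A problem (VP) is *singular* if the following hold.

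1. The set $A$ is convex, and $F,G$ are single-valued and respectively $C$-convex and $D$-convex.
2. Slater's condition holds.
3. There is $\bar x$ with $F(\bar x)=0$ and $G(\bar x)=0$, and $F(S)$ is transversal.
4. $\Phi(T)=\emptyset$ for all $T\in L^+(Z,Y)$ and all $\epsilon\in C$.

In a singular problem, $H(A)+C\times D$ is convex and $K$ is the closure of the cone it generates. So $(\bar x,0)$ is regular for $\epsilon=0$. Moreover, $\bigcup_TL(\bar x,T)=\{0\}$. One singular problem therefore refutes each of (M), (SP), and (SD).

**Lemma 16.** *If $C$ is not normal, then there is a singular problem with $Z=\mathbb R$.*

*Proof.* Let $A$ be the set of finitely supported functions $x:C\to[0,\infty)$, let $D=[0,\infty)$, and put
$$F(x)=\sum_{c\in C}\max\{x(c)-1,0\}\,c,\qquad G(x)=\sum_{c\in C}x(c)-1.$$
Then $F(S)=\{0\}$ and $G(0)=-1$. Any unit mass $\delta_c$ serves as $\bar x$. Since $L(2\delta_c,T)=c+T(1)$, the set $L(A,T)$ contains a translate of $C$. By Lemma 4(3), $\Phi(T)=\emptyset$. ∎

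For normal cones the obstruction is a quadratic growth condition.

**Lemma 17.** *Let $C$ be normal. Suppose that there are sequences $(b_n)$ and $(c_n)$ in $C$, with $(c_n)$ linearly independent, such that*
$$\forall g\in\mathbb N^{\mathbb N}\ \ \exists\psi\in C^+\ \ \forall n:\qquad \psi(b_n)\ge\psi(c_n)^2+g(n).\tag{5}$$
*Then there is a singular problem.*

*Proof.* Fix $e\in C\setminus\{0\}$. By Lemma 4(4), there is $\chi\in C^+$ with $\chi(e)\ge2$. Put
$$\Sigma=\{\sigma\in C^+\mid\sigma(e)=1,\ \sigma(c_n)^2\le\sigma(b_n)\ \forall n\},\qquad P=\{y\mid\sigma(y)\ge0\ \forall\sigma\in\Sigma\}.$$

We first show that $P$ is transversal. Given $p$, choose $q$ as in (1) for $M=C$. Apply (5) with $g(n)\ge(q(c_n)+\chi(c_n))^2$ to obtain $\psi$.

Let $c\in C$, and choose $f\in Y^*$ with $|f|\le p$ and $f(c)=p(c)$. Lemma 4(4) gives $\varphi_0\in C^+$ with $|\varphi_0|\le q$ and $\varphi_0(c)\ge p(c)$. The functional $\varphi=\varphi_0+\chi+\psi$ satisfies
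$$\varphi(c_n)^2\le2g(n)+2\psi(c_n)^2\le2\psi(b_n)\le\varphi(e)\varphi(b_n).$$
So $\varphi/\varphi(e)\in\Sigma$, and in particular $\Sigma\ne\emptyset$. For $y\in P$ we obtain
$$p(c)\le\varphi(y+c)\le(q+|\chi|+|\psi|)(y+c).$$
The last seminorm does not depend on $c$, so $P$ is transversal.

Let $Z$ be the space of bounded real functions on $\Sigma$, and let $D$ be its cone of nonnegative functions. Define
$$A=\{(y,z)\in Y\times Z\mid\sigma(y)+z(\sigma)\ge0\ \forall\sigma\in\Sigma\},\qquad F(y,z)=y,\qquad G(y,z)=z.$$
Then $F(S)=P$, the point $(e,-1)$ is a Slater point, and we take $\bar x=(0,0)$.

Suppose that $\Phi(T)\neq\emptyset$. By Lemma 4(3), the cone $M=L(A,T)$ is transversal. By Lemma 5, $T(Z)$ is finite-dimensional; fix a norm $\|\cdot\|$ on it. For $k\ge1$, put
$$z_{n,k}(\sigma)=\max\{\sigma(c_n)-\sigma(b_n)/k,\ 0\}.$$
The definition of $\Sigma$ gives $0\le z_{n,k}(\sigma)\le\min\{k/4,\sigma(c_n)\}$. Thus $z_{n,k}\in D$, and both $(c_n,-z_{n,k})$ and $(b_n/k-c_n,z_{n,k})$ belong to $A$. Hence
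$$c_n-Tz_{n,k}\in M,\qquad b_n/k-c_n+Tz_{n,k}\in M.\tag{6}$$

Since $Tz_{n,k}\in C$, the first inclusion and (1) give $p(Tz_{n,k})\le q(c_n)$. So, for fixed $n$, the sequence $(Tz_{n,k})_k$ is bounded and has a cluster point $u_n\in T(Z)$. The second inclusion gives $u_n-c_n\in\operatorname{cl}M$.

By independence, there is a seminorm $p$ with $p(c_n)>n\|u_n\|$ for all $n$. Transversality of $\operatorname{cl}M$ now gives a seminorm $q$ with
$$n\|u_n\|<p(c_n)\le q(u_n),\qquad\forall n.$$
This is impossible, since $q$ is at most a multiple of $\|\cdot\|$ on $T(Z)$. ∎

**Lemma 18.** *Let $C$ be normal. If $\dim C=\aleph_0$ or $\dim C\ge\mathfrak d$, then sequences as in Lemma 17 exist.*

*Proof.* Suppose first that $\dim C=\aleph_0$. Choose a basis $(c_n)$ of $C-C$ inside $C$, and put $a_n=c_0+\dots+c_n$. By Lemma 5(1), there is $b_n\in C$ outside the span of $C\cap(a_n-\operatorname{cl}C)$. For every $t>0$ we have $a_n-b_n/t\notin\operatorname{cl}C$, so some $\psi\in C^+$ satisfies $\psi(b_n)>t\psi(a_n)$.

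Given $g$, we can therefore choose $\psi_n\in C^+$ recursively with
$$\psi_n(a_n)\le2^{-n-1},\qquad\psi_n(b_n)\ge g(n)+\Big(1+\sum_{j<n}\psi_j(c_n)\Big)^2.$$
The series $\sum_j\psi_j$ converges at each $c_n$, with sum at most $1+\sum_{j<n}\psi_j(c_n)$. It thus defines a linear functional on $C-C$ that is nonnegative on $C$. Any linear extension $\psi$ to $Y$ satisfies the inequalities in (5).

Suppose now that $\dim C\ge\mathfrak d$. Choose a linearly independent family in $C$ consisting of vectors $c_n$ and $b_n^\xi$, where $n\in\mathbb N$ and $\xi<\mathfrak d$. Let $(d_\xi)_{\xi<\mathfrak d}$ be a dominating family. Assume that, for each $\xi$, condition (5) fails for $(b^\xi_n)$ and $(c_n)$, with witness $g_\xi$. By independence and Lemma 4(4), there is $\psi\in C^+$ with
$$\psi(b_n^\xi)\ge d_\xi(n)+g_\xi(n),\qquad\forall n,\ \forall\xi.$$
Some $\xi$ satisfies $d_\xi(n)\ge\psi(c_n)^2$ for all $n$. This contradicts the choice of $g_\xi$. ∎

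**Theorem 19.** *Let $\dim C$ be infinite. Suppose that $\operatorname{icr}(C)\neq\emptyset$, or $\dim C=\aleph_0$, or $\dim C\ge\mathfrak d$. Then there is a singular problem, and each of (M), (SP), and (SD) fails.*

*Proof.* If $C$ is not normal, apply Lemma 16. If $C$ is normal, Lemma 5(3) excludes the first alternative, and Lemmas 17 and 18 apply. ∎

**Corollary 20.** *If $\operatorname{cor}(C)\ne\emptyset$, then each of (M), (SP), and (SD) is equivalent to $\dim Y<\infty$. If $\mathfrak d=\aleph_1$, then, with no interior assumption, each is equivalent to $\dim C<\infty$.*

*Proof.* Combine Theorems 11, 14, and 19 with Corollary 12. ∎

*Remark 21.* If $C$ has a base, as in [7], then the failure occurs for every fixed $\epsilon\in C$. Indeed, for $\epsilon\neq0$ choose $\varphi\in C^+$ with $\varphi(\epsilon)=1$. Then $p(c)\le p(\epsilon+c)+p(\epsilon)|\varphi(\epsilon+c)|$, so $\{\epsilon\}$ is transversal. This covers Lemma 16. In Lemma 17 we have $P+\epsilon\subseteq P$.

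## 5. Independence

Theorem 19 leaves open only dimensions strictly between $\aleph_0$ and $\mathfrak d$. We now force a tame cone of dimension $\aleph_1$. We use the Δ-system lemma and the basic theory of finite support iterations, as in [14, Chapters II, VII, and VIII]. The ground model satisfies $2^{\aleph_1}=\aleph_2$, and $r'\le r$ means that the condition $r'$ extends $r$.

Let $Y$ be the space of finitely supported real functions on $\omega_1$, with unit vectors $e_\alpha$. A real function $h$ on a subset of $\omega_1$ is extended by zero and identified with the functional $h(y)=\sum_\alpha h(\alpha)y_\alpha$. For an $\mathbb N$-valued function $f$, put
$$p_f(y)=\sum_\alpha f(\alpha)|y_\alpha|.$$
Every seminorm on $Y$ is bounded by some $p_f$.

The first step of the forcing adds the generators of the cone. Each later step adds a linear functional that dominates one seminorm $p_f$ on them.

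**The first step.** A condition of the poset $\mathbb A$ is a pair $(s,w)$. Here $s\subseteq\omega_1$ is finite, and $w$ assigns to each unordered pair of distinct $\alpha,\beta\in s$ a rational vector $w(\alpha,\beta)$ with
$$\operatorname{supp}w(\alpha,\beta)\subseteq\{\xi\in s\mid\xi<\min(\alpha,\beta)\}.\tag{7}$$
Conditions are ordered by extension. Any point can be added to $s$ by giving the new pairs the value $0$. So the generic object is a function $w$ defined on all pairs.

Call a finite set $s$ a *block* if $\operatorname{supp}w(\alpha,\beta)\subseteq s$ for all distinct $\alpha,\beta\in s$. The domains of the conditions in the generic filter are blocks, so every finite set lies in a block. Put
$$v_{\alpha\beta}=e_\alpha+e_\beta+w(\alpha,\beta),\qquad W_s=\{e_\alpha\mid\alpha\in s\}\cup\{v_{\alpha\beta}\mid\alpha,\beta\in s,\ \alpha\ne\beta\},$$
and let $W$ be the union of the sets $W_s$.

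**The later steps.** For $f:\omega_1\to\mathbb N$, a condition of the poset $\mathbb B(f)$ is a triple $(s,g,h)$, where $s$ is a block, $g=f|_s$, and $h:s\to\mathbb Q$ satisfies
$$h(v)\ge p_g(v),\qquad\forall v\in W_s.\tag{8}$$
Conditions are again ordered by extension.

**Lemma 22.** *Let $(s,g,h)\in\mathbb B(f)$, let $t\supseteq s$ be a block, and let $R>0$.*

1. *There is an extension $(t,f|_t,h')$ with $h'(\alpha)>R$ for all $\alpha\in t\setminus s$.*
2. *Suppose that $\operatorname{supp}y\subseteq t$ and that some $\psi\in W^+$ vanishes on $s$ and has $\psi(y)<0$. Then there is an extension $(t,f|_t,h')$ with $h'(y)<-R$.*

*Proof.* Define $\theta:t\to\mathbb Q$ to be zero on $s$. For $\alpha\in t\setminus s$, in increasing order, choose $\theta(\alpha)>0$ larger than $|\theta(w(a,b))|$ for every pair $a,b\in t$ such that $w(a,b)$ is supported below $\alpha$.

Since $s$ is a block, $\theta$ vanishes on $W_s$. By (7), it is strictly positive on $W_t\setminus W_s$. Hence $h'=h+n\theta$ proves part 1 for a large integer $n$.

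For part 2, take $\eta>0$ so small that $\psi|_t+\eta\theta$ is negative at $y$. This function vanishes on $s$ and is strictly positive on $W_t\setminus W_s$. A nearby rational function $\theta'$ has the same three properties. Take $h'=h+n\theta'$ with $n$ large. ∎

**The iteration.** Let $(\mathbb P_i)_{i\le\omega_2}$ be a finite support iteration. Its iterand at $0$ is $\mathbb A$. Its iterand at $i>0$ is $\mathbb B(\dot f_i)$, where $\dot f_i$ is a $\mathbb P_i$-name for a function $\omega_1\to\mathbb N$. The names will be specified after Lemma 23. Write $\mathbf V_i$ for the extension by $\mathbb P_i$.

By Lemma 22, step $i$ adds a total function $\varphi_i:\omega_1\to\mathbb Q$, and $\varphi_i\ge p_{f_i}$ on $W$. Put
$$\mu_i=\varphi_i-p_{f_i}.$$
Each $\mu_i$ is continuous, positively homogeneous, and superadditive.

The conditions of the iterands are finite objects of the ground model. We may therefore work with the dense set of conditions $r$ consisting of:

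- a pair $r(0)=(s^r,w^r)\in\mathbb A$;
- a finite set $I^r$ of nonzero coordinates;
- for each $j\in I^r$, a triple $r(j)=(s_j^r,g_j^r,h_j^r)$ with $s_j^r\subseteq s^r$, such that $r|_j$ forces $r(j)\in\mathbb B(\dot f_j)$.

Density follows by induction on the largest coordinate of the support, followed by an enlargement of $r(0)$. We do not require the sets $s^r_j$ to be equal.

**Lemma 23.** *Let $0<i\le\omega_2$, let $X\subseteq\omega_1$ be uncountable, and let $r_\xi\in\mathbb P_i$ satisfy $\xi\in s^{r_\xi}$ for $\xi\in X$. There are $\xi_0\in X$ and a set $I\subseteq I^{r_{\xi_0}}$ with the following property.*

*If $y$ is a rational vector and $r\le r_{\xi_0}$ forces $\mu_j(y)\ge0$ for all $j\in I$, then there are distinct $\alpha,\beta\in X$ and a common extension of $r,r_\alpha,r_\beta$ that forces $w(\alpha,\beta)=y$.*

*Proof.* Abbreviate the superscript $r_\xi$ by $\xi$. By the Δ-system lemma, and since there are only countably many isomorphism types, we may shrink $X$ to an uncountable set such that:

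- (a) the sets $s^\xi$ form a Δ-system whose root $\rho$ is an initial segment of each of them, and the sets $I^\xi$ form a Δ-system with root $I$;
- (b) the sets $s^\xi$ have equal size, and the increasing bijection $s^\xi\to s^\eta$ carries $w^\xi$ to $w^\eta$ and $r_\xi(j)$ to $r_\eta(j)$ for each $j\in I$.

These bijections fix $\rho$ pointwise. Choose any $\xi_0\in X$, and let $r$ and $y$ be as in the statement. Using Lemma 22, strengthen $r$ so that $\rho\cup\operatorname{supp}y$ is contained in $s^r$ and in $s_j^r$ for every $j\in I$. Then
$$h_j^r(y)\ge p_{g_j^r}(y),\qquad\forall j\in I.\tag{9}$$

Choose distinct $\alpha,\beta\in X\setminus\rho$ such that $s^\alpha\setminus\rho$ and $s^\beta\setminus\rho$ lie above $s^r$, and such that $I^\alpha\setminus I$ and $I^\beta\setminus I$ are disjoint from $I^r$.

We define $r^*$ as follows. Put $s^*=s^r\cup s^\alpha\cup s^\beta$. The functions $w^r,w^\alpha,w^\beta$ agree on the pairs from $\rho$. Let $w^*$ extend all three, take the value $y$ at $\{\alpha,\beta\}$, and vanish on the remaining pairs. Then $r^*(0)=(s^*,w^*)$ satisfies (7). For $j>0$, let $r^*(j)$ be the union of those of $r(j),r_\alpha(j),r_\beta(j)$ that are defined.

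We show by induction on the coordinates that $r^*$ is a condition extending $r,r_\alpha,r_\beta$. For $j\notin I$, at most one triple is present and there is nothing to check.

Let $j\in I$. The three triples overlap only inside $\rho$. There $r_\alpha(j)$ and $r_\beta(j)$ coincide with $r_{\xi_0}(j)$, which $r(j)$ extends. So their union $(t,g,h)$ is well defined, and $h\ge g$ pointwise. By the inductive hypothesis, $r^*|_j$ forces $g=\dot f_j|_t$. It remains to verify, for distinct $a,b\in t$, that
$$\operatorname{supp}w^*(a,b)\subseteq t,\qquad h(v_{ab})\ge p_g(v_{ab}).\tag{10}$$
There are four cases.

1. Both points lie in one of $s_j^r,s_j^\alpha,s_j^\beta$. Then (10) holds because $r,r_\alpha,r_\beta$ are conditions.
2. We have $a\in\rho$ and $b\in s_j^\alpha\setminus\rho$, or the same with $\beta$. Let $b'\in s_j^{\xi_0}$ correspond to $b$ under (b). By (7) and (a), $w^*(a,b)$ is supported in $\rho$. By (b), it equals $w^r(a,b')$, and $g(b)=g(b')$, $h(b)=h(b')$. Since $a,b'\in s_j^r$, case 1 for $\{a,b'\}$ gives (10) for $\{a,b\}$.
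3. We have $\{a,b\}=\{\alpha,\beta\}$. Then (10) follows from $\operatorname{supp}y\subseteq s^r_j$, from (9), and from $h\ge g$.
4. In every other case $w^*(a,b)=0$, and (10) follows from $h\ge g$.

Thus $r^*$ is the required extension. ∎

Any $\aleph_1$ conditions can be extended so that $\xi\in s^{r_\xi}$. Taking $y=0$ therefore shows that every $\mathbb P_i$ has the countable chain condition, whatever the names are. So cardinals are preserved, and every $\omega_1$-sequence of reals in $\mathbf V_{\omega_2}$ belongs to some $\mathbf V_i$ with $i<\omega_2$.

For $i<\omega_2$ we have $|\mathbb P_i|\le\aleph_1$, so there are at most $\aleph_2$ nice $\mathbb P_i$-names for functions $\omega_1\to\mathbb N$. By the usual bookkeeping, we choose the iteration so that each such name is used at unboundedly many stages.

From now on we work in $\mathbf V_{\omega_2}$, and **$C$ is the closed convex cone generated by $W$**. Then $C^+=W^+$, $C-C=Y$, and every $\mu_i$ is nonnegative on $C$.

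**Lemma 24.** *If $f:\omega_1\to\mathbb N$ vanishes on a block $s$, then some $\psi\in C^+$ vanishes on $s$ and satisfies $\psi\ge p_f$ on $C$. In particular, $C$ is normal and pointed, and it has a base.*

*Proof.* Let $\dot f$ be a listed name for $f$. Suppose that $r$ forces that $s$ is a block on which $\dot f$ vanishes. Choose $i$ above the support of $r$ with $\dot f_i=\dot f$, and extend $r$ by $r(i)=(s,0,0)$. By genericity, some $\varphi_i$ has the required properties.

For $s=\emptyset$ we get $p_f(c)\le\psi(c)\le\psi(c+c')$ for $c,c'\in C$. This proves normality. Taking $f\equiv1$ gives a functional $\chi$ with $\chi\ge p_1$ on $C$. So $C$ is pointed, and $\{c\in C\mid\chi(c)=1\}$ is a base. ∎

Say that a finite set $I\subseteq\omega_2\setminus\{0\}$ *controls* $\psi\in Y^*$ if, for every $y\in Y$,
$$\mu_j(y)>0\ \ \forall j\in I\quad\Longrightarrow\quad\psi(y)\ge0.\tag{11}$$

**Lemma 25.** *Every $\psi\in C^+$ is controlled by a finite set.*

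*Proof.* Let $r$ force $\dot\psi\in W^+$. For each $\xi<\omega_1$, choose $r_\xi\le r$ and $n_\xi\in\mathbb N$ such that $\xi\in s^{r_\xi}$ and $r_\xi$ forces $\dot\psi(e_\xi)\le n_\xi$. There is an uncountable set $X$ on which $n_\xi$ has a constant value $n$. Take $\xi_0$ and $I$ from Lemma 23.

We claim that $r_{\xi_0}$ forces that $I$ controls $\dot\psi$. Otherwise, by rational approximation and scaling, there are $r'\le r_{\xi_0}$ and a rational vector $y$ such that $r'$ forces
$$\mu_j(y)>0\ \ \forall j\in I,\qquad\dot\psi(y)<-2n.$$
Lemma 23 gives a common extension of $r',r_\alpha,r_\beta$ forcing $w(\alpha,\beta)=y$. It forces
$$\dot\psi(v_{\alpha\beta})\le2n+\dot\psi(y)<0,$$
a contradiction. The argument applies below every extension of $r$, so the lemma follows by density. ∎

The next proposition says that every transversal convex enlargement of $C$ lies in the closure of $C$ plus a finite-dimensional subspace.

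**Proposition 26.** *Let $P\supseteq C$ be a transversal convex cone. There is a block $s$ such that every $\psi\in C^+$ vanishing on $s$ belongs to $P^+$.*

*Proof.* Suppose not. For each block $s$, choose $y_s\in P$ and $\psi_s\in C^+$ with $\psi_s|_s=0$ and $\psi_s(y_s)<0$. The whole family is coded by $\aleph_1$ reals, so it belongs to $\mathbf V_\gamma$ for some $0<\gamma<\omega_2$.

By Lemma 4(4), there is $\psi\in P^+\subseteq C^+$ with
$$\psi\ge\varphi_\gamma\quad\text{on }C.\tag{12}$$
By Lemma 25, choose a set $I$, minimal under inclusion, that controls $\psi$.

*Step 1: every element of $I$ is less than $\gamma$.* Suppose that $i=\max I\ge\gamma$, and put $J=I\setminus\{i\}$. By minimality, there is $u\in Y$ with $\psi(u)<0$ and $\mu_j(u)>0$ for all $j\in J$. Choose $k:\omega_1\to\mathbb N$ in $\mathbf V_i$ with
$$k\ge1+f_i+\sum_{j\in J}(|\varphi_j|+f_j)\quad\text{pointwise}.$$

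For $n\ge1$, consider the conditions $(t,g,h)\in\mathbb B(f_i)$ such that, for some block $s$,
$$\operatorname{supp}y_s\subseteq t,\qquad h(y_s)<-n^2p_k(y_s).$$
This set belongs to $\mathbf V_i$. It is dense by Lemma 22(2), applied with $s$ equal to the domain of the given condition. By genericity of $\varphi_i$, a positive multiple $y_n\in P$ of some $y_s$ satisfies
$$p_k(y_n)=1/n,\qquad\varphi_i(y_n)<-n.$$
Consequently,
$$\mu_j(u-y_n)\ge\mu_j(u)-1/n\quad(j\in J),\qquad\mu_i(u-y_n)\ge\mu_i(u)+n-1/n.$$
For large $n$ all these numbers are positive, so (11) gives $\psi(u-y_n)\ge0$. But $\psi(u)<0$ and $\psi(y_n)\ge0$. This contradiction completes Step 1.

*Step 2: a function from $\mathbf V_\gamma$ bounds $\psi$.* For $j\in I$, Lemma 22(1) and genericity give $\alpha_j$ with $\mu_j(e_{\alpha_j})>0$. The vector $e=\sum_{j\in I}e_{\alpha_j}$ then satisfies $\mu_j(e)>0$ for all $j\in I$.

Let $m(\alpha)$ be the least $m\in\mathbb N$ such that $\mu_j(me-e_\alpha)>0$ for all $j\in I$. By Step 1, the function $m$ belongs to $\mathbf V_\gamma$. Fix an integer $n\ge\psi(e)$. From (11) and (12),
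$$\varphi_\gamma(\alpha)\le\psi(e_\alpha)\le n\,m(\alpha),\qquad\forall\alpha<\omega_1.$$
However, Lemma 22(1) and the genericity of $\varphi_\gamma$ over $\mathbf V_\gamma$ give $\alpha$ with $\varphi_\gamma(\alpha)>n\,m(\alpha)$. This is a contradiction. ∎

**Theorem 27.** *Assume $2^{\aleph_1}=\aleph_2$. In some forcing extension by a poset with the countable chain condition, there is a real linear space of dimension $\aleph_1$ with a generating, pointed, v-closed convex cone that has a base and satisfies (M), (SP), and (SD).*

*Proof.* The cone $C$ above is closed, hence v-closed. By Lemma 24 and Theorems 11 and 14, it suffices to verify the property in Definition 10.

Let $P$ and $E$ be given. Take the block $s$ from Proposition 26, and enlarge it to a block containing the supports of all vectors of $E$. Then every $\psi\in C^+$ vanishing on $s$ is nonnegative on $P+E$. By Lemma 4(4), choose $\varphi\in P^+$ with $\varphi\ge\chi\ge p_1$ on $C$, where $\chi$ is as in the proof of Lemma 24.

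Let $p$ be a seminorm. There are $a\ge0$ and a function $f:\omega_1\to\mathbb N$ vanishing on $s$ such that $p\le ap_1+p_f$. Take $\psi$ from Lemma 24 for this $f$. For $c\in C$ and $y\in P+E$ with $\varphi(y)\ge0$, we have
$$p(c)\le(a\varphi+\psi)(c)\le(a\varphi+\psi)(y+c).$$
Thus the set (2) is transversal, with $q=|a\varphi+\psi|$. ∎

**Theorem 28** (independence). *If ZFC is consistent, then it neither proves nor refutes the following statement:*

> *Some real linear space contains an infinite-dimensional pointed v-closed convex cone that satisfies (SP).*

*The same holds with (M) or (SD) in place of (SP).*

*Proof.* The generalized continuum hypothesis is consistent relative to ZFC. It implies $\mathfrak d=\aleph_1$, so all three statements are false under it, by Corollary 20. It also implies $2^{\aleph_1}=\aleph_2$, so all three are true in a forcing extension, by Theorem 27. ∎

*Remark 29.* The cone of Theorem 27 has no bounded base, so the argument of [2] does not apply to it. It is itself transversal, so the theorems cover problems with infinite-dimensional images.

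In our model $2^{\aleph_0}\le\aleph_2$, by counting names, and Theorem 19 then gives $\mathfrak d=\aleph_2$. Hence, in that model, every dimension not excluded by Theorem 19 is attained by a cone satisfying (M), (SP), and (SD).

## 6. Conclusions

For pointed v-closed convex cones with nonempty algebraic interior, the multiplier, saddle point, and strong duality theorems of [7] carry over to ϵ-super efficiency exactly in finite dimension. Without the interior assumption, and under near subconvexlikeness, an infinite-dimensional cone can satisfy them only if $\aleph_0<\dim C<\mathfrak d$. Whether such a cone exists is independent of ZFC. We do not know whether one can have dimension greater than $\aleph_1$, or whether one can exist under Martin's axiom.
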